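# Instance-Optimal Topology Learning for Decentralized SGD with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A communication graph adapted to the data can offset heterogeneity in Decentralized SGD (D-SGD). However, the known guarantee for learning such a graph is already met by a random graph. We show how to compete with the *best* sparse graph under label skew. For all proportions of $K$ classes across $n$ agents and every budget $d$, we compute in polynomial time a doubly stochastic matrix with constant spectral gap and maximum degree $O(K^5d)$ whose neighborhood heterogeneity objective is at most that of every topology of degree $d$. The overhead is independent of $n$, and falls to $O(K)$ if degrees are averaged over time. In the worst case over convex losses, constant-stepsize D-SGD on this topology is as fast, up to a universal constant, as on any adaptive sequence of degree-$d$ topologies. We also prove that bounded degree can eliminate label skew exactly if and only if a Hall-type condition holds. Finally, an overhead growing with $K$ is unavoidable: with any constant overhead it is NP-hard to beat a random graph, even when a perfect topology exists.

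## 1 Introduction

In decentralized learning, agents train a common model by exchanging parameters with a few neighbors. When their data differ, the speed of D-SGD (Lian et al., 2017) depends on who these neighbors are. Le Bars et al. (2023) captured this effect through *neighborhood heterogeneity*, which compares the gradient averaged over a neighborhood with the global gradient. Under label skew, they bounded it by an explicit quadratic function $g$ of the mixing matrix. They also showed that $l$ Frank-Wolfe iterations give a topology with at most $l$ neighbors per agent and $g=O(1/l)$.

This leaves the main question of topology learning open. A random graph satisfies the same bound without seeing the data (Proposition 1), whereas the best sparse topology may have $g=0$. One would like a guarantee relative to the best topology *for the data at hand*. The difficulty is that all neighborhoods compete for the same agents. Each agent can serve only a few of them, and its outgoing weights must still sum exactly to one.

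Our first and main contribution is such a guarantee (Theorem 2). A polynomial-time algorithm matches the optimal value of $g$ at degree $d$, with no additive or multiplicative error, using degree $O(K^5d)$. For a fixed number of classes, this is a constant-factor approximation of the communication needed to reach any given level of heterogeneity. A lower bound valid for all class proportions (Theorem 1) turns this into an optimality statement for D-SGD itself.

Our second contribution determines when a sparse topology can remove heterogeneity altogether (Theorem 3). This is possible exactly when every set of agents extends to a representative coalition of proportional size. The condition holds, in particular, for agents sampled from any fixed population.

Our third contribution shows why the number of classes must appear (Theorem 4). Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm with constant degree overhead can guarantee even a one percent improvement over a random graph.

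## 2 Related Work

**Data-dependent topologies.** We use the objective and the convergence upper bound of Le Bars et al. (2023), which is the closest work. Dandi et al. (2022) optimize a similar criterion over the weights of a given graph. We borrow their observation that multiplying by a well-connected matrix restores the spectral gap. Other constructions use representative cliques (Bellet et al., 2022), dissimilar peers (Cox et al., 2026) or dynamic weights (Du and Wai, 2026). To our knowledge, none has a guarantee relative to the best topology of a given degree.

**Analyses for a given topology.** The rates of Koloskova et al. (2020) have been refined by Vogels et al. (2023), Versini et al. (2026) and Takezawa et al. (2026). These works take the graph as given. Bias-corrected methods (Tang et al., 2018) change the algorithm, whereas we keep D-SGD unchanged.

**Rounding and hardness.** We use vertex counting as in Lenstra et al. (1990), approachability (Blackwell, 1956), and the rounding method of Beck and Fiala (1981). The last of these leaves errors in the column sums. We remove them with a reserved structure, in the spirit of the absorbing method (Rödl et al., 2006). Zhang et al. (2024) show that degree-constrained design within a prescribed network is NP-hard because of connectivity. Our hardness result allows all links and comes from the data. It adapts the two-prover games of Feige and Kilian (2000) and Feige et al. (2002).

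## 3 Preliminaries

**Problem setting.** Agent $i$ has class proportions $\pi_i$, a probability vector in $\mathbb R^K$. These form the rows of $\Pi\in\mathbb R^{n\times K}$ and have mean $\bar\pi$. Its objective is $f_i=\sum_k\pi_{ik}h_k$, where $h_k$ is the expected loss on class $k$. The agents minimize $f=\frac1n\sum_if_i$, with minimum $f^\star$ at $\theta^\star$. Our results apply equally to any mixture of $K$ shared distributions.

A *mixing matrix* is a nonnegative, doubly stochastic $n\times n$ matrix. Its *degree* is the largest number of nonzero entries in a row or column, including the diagonal. We write $\mathcal S_d$ for the mixing matrices of degree at most $d$, $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and $p(W)=1-\|W-J\|_2^2$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Decentralized SGD.** From a common point $\theta^{(0)}$, with independent samples $Z_j^{(t)}$ and a stepsize $\eta>0$, the agents compute

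$$\theta_i^{(t+1)}=\sum_jW^{(t)}_{ij}\Big(\theta_j^{(t)}-\eta\nabla F_j(\theta_j^{(t)},Z_j^{(t)})\Big).$$

We measure the error at the models that they hold:

$$\mathcal E_T=\frac1{n(T+1)}\sum_{t=0}^T\sum_i\mathbb E\big[f(\theta_i^{(t)})-f^\star\big].$$

**General assumptions.** The following are needed only for convergence rates.

**Assumption 1** (Regularity). Each $F_i(\cdot,Z)$ is convex and $L$-smooth with mean $f_i$, and its gradient has variance at most $\sigma^2$. Moreover, $\|\theta^{(0)}-\theta^\star\|^2\le r_0$.

**Assumption 2** (Class-level heterogeneity). For some $\zeta>0$, we have $\|\sum_ka_k\nabla h_k(\theta)\|\le\zeta\|a\|$ for all $\theta$ and all $a$ with $\sum_ka_k=0$.

The hypothesis of Le Bars et al. (2023, Proposition 2) implies Assumption 2, with $\zeta^2=KB$ in their notation.

## 4 The Best Topology of a Given Degree

### 4.1 The Benchmark

For $\lambda\ge0$, the objective of Le Bars et al. and its optimum under a budget $d$ are

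$$g(W)=\frac1n\|(W-J)\Pi\|_F^2+\frac\lambda n\|W-J\|_F^2,\qquad g_d^\star=\min_{W\in\mathcal S_d}g(W).$$

When $\lambda=\sigma^2/\zeta^2$, a bias-variance decomposition bounds neighborhood heterogeneity at every $\theta$:

$$\frac1n\sum_i\mathbb E\Big\|\sum_j(W_{ij}-\tfrac1n)\nabla F_j(\theta,Z_j)\Big\|^2\le\zeta^2g(W).\tag{1}$$

**Proposition 1.** *The average $W$ of $l$ independent uniform permutation matrices satisfies $\mathbb E\,g(W)=g(I)/l$.*

Indeed, a uniform permutation matrix $P$ has mean $J$, so the cross terms vanish, and $g(P)=g(I)$.

The Frank-Wolfe guarantee of Le Bars et al. is $\frac{16}{l+2}\big(\lambda+\frac1n\|(I-J)\Pi\Pi^{\mathsf T}\|_*\big)$. The nuclear norm dominates the trace, so this is at least $g(I)/l$.

### 4.2 Convergence Analysis

The next result shows that $g_d^\star$ is the right benchmark. Take $\lambda=\sigma^2/\zeta^2$ and define

$$T_d(\Pi,\varepsilon)=r_0\left(\frac{\sigma^2}{n\varepsilon^2}+\frac{\zeta\sqrt{Lg_d^\star}}{\varepsilon^{3/2}}+\frac L\varepsilon\right).$$

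**Theorem 1.** *Fix any $\Pi$, any $d$, and $0<\varepsilon\le Lr_0/128$.*

*(a) Under Assumptions 1–2, suppose that $p(W^{(t)})\ge3/4$ and $g(W^{(t)})\le g_d^\star$ for all $t$. Then some stepsize gives $\mathcal E_T\le\varepsilon$ with $T=O(T_d(\Pi,\varepsilon))$.*

*(b) There is a problem with proportions $\Pi$, satisfying Assumptions 1–2, on which $\mathcal E_T\le\varepsilon$ requires $T=\Omega(T_d(\Pi,\varepsilon))$. This holds for every stepsize and every sequence $W^{(t)}\in\mathcal S_d$, even one chosen from the losses and all samples of earlier iterations.*

Part (a) follows from the analysis of Le Bars et al., and part (b) is its converse. The proof is in Appendix A.

## 5 Learning an Optimal Topology

### 5.1 Main Result

**Theorem 2.** *Given rational $\Pi$ and $\lambda\ge0$, and $1\le d\le n$, each of the following can be computed in deterministic polynomial time.*

*(a) A mixing matrix $W$ of degree $O(K^5d)$ with*

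$$g(W)\le g_d^\star\qquad\text{and}\qquad p(W)\ge3/4.$$

*(b) A periodic sequence of mixing matrices, each satisfying these two inequalities, in which every row and every column has at most $16(K+3)d$ nonzero entries on average over a period.*

*The same objects exist for real inputs.*

**Comparison to prior results.** The guarantee is relative to the optimum, so it gives $g(W)=0$ whenever $g_d^\star=0$. It also controls $p$, which the Frank-Wolfe guarantee does not do at bounded degree. By Theorem 1, the single matrix in (a) matches the worst-case iteration complexity of every adaptive degree-$d$ schedule, separately for each $\Pi$.

### 5.2 The Staircase Relaxation

Fix an ordering $j_1,\dots,j_n$ of the agents. In a matrix of degree $d$, the columns $j_1,\dots,j_s$ meet at most $ds$ rows. Permuting rows does not change $g$, so we may list the rows in the order in which they are first met. Hence the convex quadratic program

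$$\min\big\{g(X):\ X\text{ a mixing matrix},\ X_{i,j_s}=0\text{ whenever }i>ds\big\}\tag{2}$$

has value at most $g_d^\star$. Let $\Gamma_d\le g_d^\star$ be its largest value over all orderings.

Program (2) limits the load of the agents that come first. Our algorithm therefore keeps moving the busiest agents to the front. For a nonnegative vector or matrix $X$, let $\operatorname{cap}(X)$ replace each positive entry $x$ by $\max(x,1/d)$.

> **Algorithm 1: Staircase topology learning**
>
> If $n\le(K+3)d$, return $J$. Otherwise, for $t=1,\dots,n^3$:
>
> 1. Order the agents by decreasing total number of nonzero entries in their columns of $A^1,\dots,A^{t-1}$.
> 2. Let $X$ solve (2) for this ordering.
> 3. Let $A^t$ be a vertex of $\{A:0\le A\le\operatorname{cap}(X),\ A\Pi=X\Pi,\ \mathbf 1^{\mathsf T}A=\mathbf 1^{\mathsf T}\}$.
>
> Combine the $A^t$ into one matrix by Propositions 2 and 3. Multiply it on the left by a constant-degree expander.

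Averaging the $A^t$ could give a dense matrix, so the last step needs a different idea. For a probability vector $w\in\mathbb R^n$, let

$$q(w)=\|\Pi^{\mathsf T}w-\bar\pi\|^2+\lambda\|w\|^2.$$

The rows of a mixing matrix satisfy $\sum_iq(W_i)=ng(W)+\lambda$.

A *fractional topology* is a finite list of masses $m_c>0$ and probability vectors $w_c$ with $\sum_cm_cw_c=\mathbf 1$. Its *cost* is $\sum_cm_cq(w_c)$. It has *width* $\Delta$ if every $w_c$ has at most $\Delta$ nonzero entries and $\sum_{c:w_c(j)>0}m_c\le\Delta$ for every agent $j$.

**Proposition 2.** *Each $A^t$ is a mixing matrix with $g(A^t)\le\Gamma_d+\lambda/d$. Each column has at most $(K+3)d$ nonzero entries on average over $t$. From these matrices one can compute a fractional topology of width $(K+3)d$ and cost at most $n(\Gamma_d+3\lambda/d)$.*

**Proposition 3** (Exact rounding). *From a fractional topology of width $\Delta$ and cost $\mathcal C$, one can compute in polynomial time a mixing matrix $A$ of degree $O(K^4\Delta)$ with $\sum_iq(A_i)\le9\mathcal C$.*

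Proposition 3 is the technical core of the paper. Both propositions and Theorem 2 are proved in Appendix B.

## 6 What Topology Learning Can and Cannot Do

### 6.1 Exact Elimination of Heterogeneity

If $W\Pi=J\Pi$, then D-SGD with exact gradients coincides with centralized gradient descent, for all class losses. Let $d^\circ(\Pi)$ be the least degree of such a mixing matrix.

Call a fractional coalition $x\in[0,1]^n$ *representative* if $\Pi^{\mathsf T}x=\|x\|_1\bar\pi$. Let $\gamma=\gamma(\Pi)$ be the least number such that every set $S$ of agents admits a representative $x\ge\mathbf 1_S$ with $\|x\|_1\le\gamma|S|$.

**Theorem 3** (Hall-type criterion). *For every $\Pi$,*

$$\gamma\le d^\circ(\Pi)\le O\big(K^5\gamma(\gamma+K)\big).$$

*The upper bound is achieved by a matrix with $p\ge3/4$.*

For fixed $K$, the degree $d^\circ$ thus stays bounded as $n$ grows if and only if $\gamma$ does. The same equivalence holds for undirected topologies, by passing to $W^{\mathsf T}W$. As an example, a class held by only $m\ge1$ agents forces $\gamma\ge n/m$. No such obstruction persists in a fixed population.

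**Corollary 1.** *Let $\pi_1,\pi_2,\dots$ be i.i.d. from any law on the simplex. Almost surely, for all large $n$, $d^\circ(\Pi)$ is at most a constant depending only on that law.*

### 6.2 Hardness of Beating a Random Graph

**Theorem 4.** *Let $\lambda=0$, and fix $C\ge1$ and $\delta\in(0,1)$. Given $d$ and $\Pi$ with $g(I)>0$, where $K$ is part of the input, it is NP-hard to distinguish between*

- *$g_d^\star=0$, and*
- *$g_l^\star\ge(1-\delta)\,g(I)/l$ for every $l\le Cd$.*

By Proposition 1, $g(I)/l$ is exactly the expected value for a random graph. In particular, the factor $K^5$ in Theorem 2(a) cannot be replaced by a constant unless $\mathrm P=\mathrm{NP}$. The proofs for this section are in Appendices C and D.

## 7 Conclusion

For any fixed number of classes, the best sparse topology can be matched in polynomial time at a constant-factor cost in degree. Without a bound on the number of classes, this is NP-hard. The optimal dependence on $K$ remains open, and the constants in our static construction are too large for direct practical use. Other natural questions are whether a linear overhead is possible for undirected graphs, or when only some links are available.

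## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.*, 3.
- Bellet, A., Kermarrec, A.-M. and Lavoie, E. (2022). D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning. *SRDS*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6.
- Cohen, M. B. (2016). Ramanujan graphs in polynomial time. *FOCS*.
- Cox, B., Ioannou, A. and Decouchant, J. (2026). Dynamic topology optimization for non-IID data in decentralized learning. arXiv:2602.03383.
- Dandi, Y., Koloskova, A., Jaggi, M. and Stich, S. U. (2022). Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477.
- Du, R. and Wai, H.-T. (2026). Decentralized learning with dynamically refined edge weights: A data-dependent framework. arXiv:2601.21355.
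- Feige, U., Halldórsson, M. M., Kortsarz, G. and Srinivasan, A. (2002). Approximating the domatic number. *SIAM J. Comput.*, 32.
- Feige, U. and Kilian, J. (2000). Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.*, 30.
- Grinberg, V. S. and Sevastyanov, S. V. (1980). Value of the Steinitz constant. *Funct. Anal. Appl.*, 14.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M. and Stich, S. U. (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20.
- Le Bars, B., Bellet, A., Tommasi, M., Lavoie, E. and Kermarrec, A.-M. (2023). Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*.
- Lenstra, J. K., Shmoys, D. B. and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46.
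- Lian, X. et al. (2017). Can decentralized algorithms outperform centralized algorithms? *NIPS*.
- Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 47.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.*, 27.
- Rödl, V., Ruciński, A. and Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 15.
- Takezawa, Y., Koloskova, A. and Stich, S. U. (2026). Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.
- Tang, H. et al. (2018). D²: Decentralized training over decentralized data. *ICML*.
- Versini, L., Mangold, P. and Dieuleveut, A. (2026). Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021.
- Vogels, T., Hendrikx, H. and Jaggi, M. (2023). Beyond spectral gap (extended). arXiv:2301.02151.
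- Zhang, X., Chiu, C.-C. and He, T. (2024). Energy-efficient decentralized learning via graph sparsification. arXiv:2401.03083.

# Appendix

## A Proof of Theorem 1

Write $\tau^2=\zeta^2g_d^\star$.

**Upper bound.** Let $\bar\theta^{(t)}$ be the mean model, $p=3/4$ and $\eta\le p/(8L)$. Given (1), Le Bars et al. (2023, Corollary 1 and proof of Lemma 4) bound two averages over $t\le T$:

- that of $\mathbb Ef(\bar\theta^{(t)})-f^\star$, by $\frac{r_0}{\eta(T+1)}+\frac{\eta\sigma^2}n+\frac{36L\tau^2\eta^2}{p^2}$;
- that of $\frac1n\sum_i\mathbb E\|\theta_i^{(t)}-\bar\theta^{(t)}\|^2$, by $\frac{24\tau^2\eta^2}{p^2}$.

By smoothness, $\mathcal E_T$ is at most the first average plus $L/2$ times the second. Take $\eta$ to be a small constant times $\min\{1/L,\ n\varepsilon/\sigma^2,\ \sqrt{\varepsilon/L}/\tau\}$.

**Lower bound.** Let $\theta=(x,y,z)\in\mathbb R^K\times\mathbb R\times\mathbb R$ and $\mu=32\varepsilon/r_0\le L/4$. With $Z$ a uniform sign, set

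$$h_k(\theta)=\tfrac L2(\|x\|^2+y^2)+\tfrac\mu2z^2+\zeta\langle e_k-\bar\pi,x\rangle,\qquad F_i(\theta,Z)=f_i(\theta)+\sigma Zy.$$

Start from $x=0$ and $y=z=\sqrt{r_0/2}$. Assumptions 1–2 hold, with $\theta^\star=0$ and $f^\star=0$. Suppose that $\mathcal E_T\le\varepsilon$.

For any mixing matrices, the mean of the $y$-coordinates obeys $\bar y_{t+1}=(1-\eta L)\bar y_t-\eta\sigma\bar Z_t$. If $\eta>2/L$, this gives $\mathcal E_T\ge Lr_0/4>\varepsilon$. Hence $\eta\le2/L$.

All agents have $z_t=(1-\eta\mu)^tz_0$. If $\eta\mu T\le1/2$, then $\mathcal E_T\ge\mu r_0/16=2\varepsilon$. Therefore

$$\eta T\ge\frac{r_0}{64\varepsilon}\ge\frac2L.\tag{3}$$

Next, $\operatorname{Var}\bar y_t=\frac{\eta^2\sigma^2}n\sum_{s<t}(1-\eta L)^{2s}$. For $t\ge T/2$, the sum includes all $s\le1/(4\eta L)$, and each such term is at least $1/2$. Thus $\operatorname{Var}\bar y_t\ge\eta\sigma^2/(8nL)$, which gives $\eta\sigma^2\le32n\varepsilon$.

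Finally, let $U^t$ have rows $(x_i^{(t)},y_i^{(t)})$, and let $G^t=[\zeta(I-J)\Pi,\ \sigma Z^{(t)}]$. Then $U^{t+1}=W^{(t)}((1-\eta L)U^t-\eta G^t)$. Since $W^{(t)}$ is independent of $Z^{(t)}$,

$$\eta^2n\tau^2\le\eta^2\,\mathbb E\|W^{(t)}G^t\|_F^2\le2\,\mathbb E\|U^t\|_F^2+2\,\mathbb E\|U^{t+1}\|_F^2.$$

Sum over $t<T$ and use $\sum_{t\le T}\mathbb E\|U^t\|_F^2\le2n(T+1)\varepsilon/L$. This gives $\eta\tau\le4\sqrt{\varepsilon/L}$. Inserting the three bounds on $\eta$ into (3) proves the claim. ∎

## B Proof of Theorem 2

### B.1 Tools and Lemmas

We use three published results, each with a polynomial-time construction.

- **Expanders** (Marcus et al., 2018; Cohen, 2016). For every $n$, there is $E\in\mathcal S_{16}$ with $\|E-J\|_2\le2\sqrt{15}/16<1/2$.
- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). Every finite set in $\mathbb R^K$ contains at most $K$ vectors such that each member of the set is a combination of them with coefficients in $[-2,2]$.
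- **Steinitz lemma** (Grinberg and Sevastyanov, 1980). In a normed space of dimension at most $K$, vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $K$.

The first lemma is a normed-space form of the Beck–Fiala argument.

**Lemma 1.** *Let $y\in\mathbb R_+^m$. Let $B_\alpha$ be finitely many linear maps from $\mathbb R^m$ to normed spaces of dimensions $k_\alpha$, with $\sum_\alpha k_\alpha\|B_\alpha e_c\|\le1$ for every $c$. One can find $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$ and $\|B_\alpha(z-y)\|\le2$ for all $\alpha$. One may also require either of the following.*

*(a) The vector $z$ preserves $r\ge1$ given linear forms and has fewer than $2r$ noninteger coordinates.*

*(b) If the coordinates are partitioned into blocks on which $y$ sums to $1$, then $z$ is integral and has the same block sums.*

*Proof.* Start from $z=y$, and let $\mathcal F$ be the current set of noninteger coordinates. Call $\alpha$ active if $\sum_{c\in\mathcal F}\|B_\alpha e_c\|>2$. The active maps have total dimension less than $|\mathcal F|/2$.

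The additional requirement imposes at most $|\mathcal F|/2$ equations on these coordinates. In (a), this holds while $|\mathcal F|\ge2r$. In (b), it holds because a block that meets $\mathcal F$ meets it at least twice.

So some nonzero direction supported on $\mathcal F$ preserves these equations and all active maps. Follow it until a coordinate becomes an integer, and repeat. Once $\alpha$ is inactive, it stays so. Each remaining coordinate then moves by at most $1$ overall, so $B_\alpha z$ moves by at most $2$. ∎

**Lemma 2.** *Let $x\in[0,1]^n$, let $0<\beta_j\le x_j$ on its support, and let $N$ be a power of two. One can write $x=\sum_{t=1}^Nx^t$ with*

$$0\le x_j^t\le\max(1/N,2\beta_j),\qquad|\operatorname{supp}x^t|\le\frac1N\sum_j\frac{x_j}{\beta_j}+8K.$$

*One may also require either of the following.*

*(a) $\Pi^{\mathsf T}x^t=\Pi^{\mathsf T}x/N$ for all $t$.*

*(b) Each $j$ lies in at most $x_j/\beta_j$ supports, and $\|\Pi^{\mathsf T}(x^t-x/N)\|\le8K\max_j\|\beta_j\pi_j\|$ in any norm.*

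*Proof.* We split recursively in two. For a current vector $u$, let $\phi_j=\max(1,u_j/\beta_j)$ on its support, and $\Phi(u)=\sum_j\phi_j\ge|\operatorname{supp}u|$.

Halve every coordinate with $u_j\ge2\beta_j$. For each other coordinate, send a fraction $y_j\in[0,1]$ to the first child and the rest to the second. Choose $y$ as a vertex of the polytope on which $\sum_jy_ju_j\pi_j$ and $\sum_jy_j\phi_j$ take their values at $y\equiv1/2$. At most $K+1$ coordinates of $y$ are fractional. Keep them in case (a), and round them in case (b).

Each child has potential at most $\Phi(u)/2+2(K+1)$, and entries at most $\max(u_j/2,2\beta_j)$. Its image under $\Pi^{\mathsf T}$ equals $\Pi^{\mathsf T}u/2$ in (a), and is within $2(K+1)\max_j\|\beta_j\pi_j\|$ of it in (b). Summing geometric series gives the stated bounds, since $4(K+1)\le8K$. In (b), every positive $x_j^t$ is at least $\beta_j$, which bounds the number of supports containing $j$. ∎

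### B.2 Proof of Proposition 2

Since $\Pi\mathbf 1=\mathbf 1$, the equation $A^t\Pi=X\Pi$ gives unit row sums. It also preserves the first term of $g$. The cap gives $(A_{ij}^t)^2\le X_{ij}^2+A_{ij}^t/d$. Hence $g(A^t)\le\Gamma_d+\lambda/d$.

Consider the first $s$ columns in the ordering of round $t$. Each has at most $d$ positive entries equal to their cap. Their entries strictly between the bounds lie in the first $ds$ rows, so they occur in at most $Kds+s$ equations. At a vertex, the corresponding columns of the constraint matrix are linearly independent, so there are at most $Kds+s$ such entries. The first $s$ columns therefore have at most $(K+2)ds$ nonzero entries.

Let $\delta_j^t$ be the number of nonzero entries in column $j$ of $A^t$, minus $(K+2)d$. Let $R^t=\sum_{s\le t}\delta^s$, with positive part $R^t_+$. In the ordering of round $t$, the prefix sums of $\delta^t$ are nonpositive and $R_+^{t-1}$ is nonincreasing. Summation by parts gives $\langle R_+^{t-1},\delta^t\rangle\le0$. As $|\delta_j^t|\le n$,

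$$\|R_+^t\|^2\le\|R_+^{t-1}+\delta^t\|^2\le\|R_+^{t-1}\|^2+n^3.$$

After $n^3$ rounds, every coordinate of $R^t$ is at most $n^3$. Each column thus has at most $(K+2)d+1$ nonzero entries on average.

Give each row $a$ of each $A^t$ the mass $n^{-3}$. Write $a$ as a convex combination of at most $n+1$ vertices of

$$\{w:0\le w\le\operatorname{cap}(a),\ \Pi^{\mathsf T}w=\Pi^{\mathsf T}a\},$$

and divide its mass accordingly. Each vertex has at most $d+K$ nonzero entries, is supported within $\operatorname{supp}a$, and satisfies $q(w)\le q(a)+\lambda/d$. The resulting list has width $(K+3)d$. Its cost is at most $n(\Gamma_d+2\lambda/d)+\lambda\le n(\Gamma_d+3\lambda/d)$. ∎

### B.3 Proof of Proposition 3

**Overview.** We round half of the mass to whole copies of the vectors $w_c$. The remainder, which makes the column sums exact, is cut into sparse parts. These parts have slightly wrong class contents. We repair them by sharing a copy between two parts and shifting weight within it. An initial reordering ensures that the copies can carry the errors, however degenerate $\Pi$ is.

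Set $D=K\Delta$ and $Q=2^{12}K^3$. We call the vectors $w_c(j)\pi_j\in\mathbb R^K$ the *atoms* of $c$. Inequalities between vectors are coordinatewise.

**Step 1: Reordering.** We build a new list. While mass remains in the old list, take a barycentric spanner of the atoms of its remaining members. Let $c_1,\dots,c_r$, with $r\le K$, be the owners of the spanner's atoms, with repetition. Append $w=\frac1r\sum_iw_{c_i}$ to the new list with mass $m$, and subtract $m/r$ from the mass of $c_i$ for each $i$. Take $m$ as large as possible, so that an old member is exhausted.

The new list is a fractional topology of width $D$. By convexity, its cost is at most $\mathcal C$.

Every old atom available when $w$ is created equals $\Pi^{\mathsf T}u$ for some $u$ with $|u|\le2\sum_iw_{c_i}\le2Kw$. Atoms of $w$ and of later new members are averages of such atoms. From now on, $(m_c,w_c)$ denotes the new list. We have shown that

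$$c\le c'\ \Longrightarrow\ \text{every atom of }c'\text{ equals }\Pi^{\mathsf T}u\text{ for some }|u|\le2Kw_c.\tag{4}$$

**Step 2: Levels.** Let $N_0$ be the least power of two with $N_0\ge QD$, and let $N_\ell=2^\ell N_0$. If $n<N_0$, return $J$, whose rows minimize $q$.

Otherwise, take the largest $H$ with $\sum_{\ell\le H}N_\ell\le n$, and let $\kappa=n/\sum_{\ell\le H}N_\ell\in[1,3)$. Cut the list into consecutive levels $\mathcal L_0,\dots,\mathcal L_H$ of masses $\kappa N_\ell$, splitting members at the boundaries.

Let $V_\ell$ be the span of the atoms of levels $\ell$ and later. Let $\|\cdot\|_{(\ell)}$ be the norm on $V_\ell$ whose unit ball is the convex hull of these atoms and their negatives. By (4),

$$c\in\mathcal L_{\ell-1},\ b\in V_\ell\ \Longrightarrow\ b=\Pi^{\mathsf T}u\text{ for some }|u|\le2K\|b\|_{(\ell)}\,w_c.\tag{5}$$

Write $w_c=w_c^++w_c^-$, where $w_c^+$ keeps the entries that are at least $1/(2D)$. Define

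$$a_{j\ell}=\sum_{c\in\mathcal L_\ell}m_cw_c^+(j),\qquad a_j=\sum_\ell a_{j\ell}.$$

The width bound gives $a_j\in[1/2,1]$. Moreover, if $a_{js}>0$ and $s\ge\ell$, then $\|\pi_j\|_{(\ell)}\le2D$.

**Step 3: A home level for each agent.** Apply Lemma 1(b) to the positive variables $y_{js}=a_{js}/a_j$, with one block per agent. Use the maps

$$\frac{2^{-\ell}}{4KD}\sum_j\sum_{s\ge\ell}y_{js}a_j\pi_j\in V_\ell\quad(\ell\ge1),\qquad\frac12\sum_jy_{j\ell}\quad(\ell\ge0).$$

Each family contributes at most $1/2$ to the hypothesis. We obtain levels $\operatorname{home}(j)$ with $a_{j,\operatorname{home}(j)}>0$ and, for $\ell\ge1$,

$$\Big\|\sum_{\operatorname{home}(j)\ge\ell}a_j\pi_j-\sum_j\sum_{s\ge\ell}a_{js}\pi_j\Big\|_{(\ell)}\le8KD\,2^\ell.\tag{6}$$

Each level $\ell$ is home to at most $2\kappa N_\ell+4\le7N_\ell$ agents.

**Step 4: Copies and remainders.** For multiplicities $z=(z_c)$, define

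$$\rho(z)=\mathbf 1-\frac1{64}\sum_cz_c(w_c+w_c^-),\qquad x^\ell(z)=\frac1{64}\sum_{c\in\mathcal L_\ell}z_cw_c^-+\sum_{\operatorname{home}(j)=\ell}\rho_j(z)e_j.$$

For every $z$,

$$\frac1{64}\sum_cz_cw_c+\sum_\ell x^\ell(z)=\mathbf 1.\tag{7}$$

Define the target class content of $x^\ell$ and the cumulative error by

$$b_\ell=\frac12\Pi^{\mathsf T}\sum_{c\in\mathcal L_\ell}m_cw_c,\qquad\Psi_\ell(z)=\sum_{s\ge\ell}\big(\Pi^{\mathsf T}x^s(z)-b_s\big)\in V_\ell.$$

At the point $y_c=32m_c$, we have $\rho_j(y)=a_j/2\ge1/4$ and $\Psi_0(y)=0$. By (6), also $\|\Psi_\ell(y)\|_{(\ell)}\le4KD\,2^\ell$. A unit change in one $z_c$ changes $\Psi_\ell$ by at most $(D+4D)/64\le D$ in norm.

Apply Lemma 1(a) at $y$, preserving the $K+1$ forms $\Pi^{\mathsf T}\sum_cz_cw_c$ and $\sum_cz_cq(w_c)$. As maps, use one quarter of the linear parts of

$$32\rho_j(z),\qquad\frac1D\sum_{c:w_c(j)>0}z_c,\qquad\sum_{c\in\mathcal L_\ell}z_c,\qquad\frac{\Psi_\ell(z)}{2^\ell KD},$$

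for all $j$ and $\ell$, with $\ell\ge1$ in the last family. Each family contributes at most $1/4$ to the hypothesis. So each displayed quantity changes by at most $8$.

Fix the resulting $z$. Then $\rho\ge0$, so $x^\ell\in[0,1]^n$ by (7). Using (7) and the preserved forms for $\ell=0$, we also have

$$\Psi_0=0,\qquad\|\Psi_\ell\|_{(\ell)}\le12KD\,2^\ell.\tag{8}$$

Split $z_cw_c/64$ into $\lfloor z_c\rfloor$ *full copies* of $w_c/64$ and at most one partial copy. There are fewer than $2K+2$ partial copies in total. Hence level $\ell$ has at least $4N_\ell$ full copies and at most $100N_\ell$ copies. Each agent belongs to at most $40D+2K+2\le44D$ copies.

**Step 5: Cutting the remainders.** Let $\nu_{j\ell}$ be the number of level-$\ell$ copies containing $j$, increased by $2D$ if $\operatorname{home}(j)=\ell$. The definitions give

$$x_j^\ell\le\frac{\nu_{j\ell}}{2D},\qquad\|x_j^\ell\pi_j\|_{(\ell)}\le\nu_{j\ell},\qquad\sum_\ell\nu_{j\ell}\le46D,\qquad\sum_j\nu_{j\ell}\le114DN_\ell.$$

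Apply Lemma 2 to $x^\ell$ with $N=N_\ell$ and $\beta_j=x_j^\ell/(Q\nu_{j\ell})$. Use case (a) for $\ell=0$ and case (b) otherwise. The resulting *parts* $x^{\ell,t}$ have entries at most $1/(QD)$ and supports of size $O(QD)$. Each agent belongs to at most $N_0+46QD=O(QD)$ parts.

The errors $\epsilon_{\ell,t}=\Pi^{\mathsf T}(x^{\ell,t}-x^\ell/N_\ell)$ vanish for $\ell=0$. In every other level, they sum to zero and have norm at most $8K/Q$. By the Steinitz lemma, we can order the parts so that $\|\sum_{s\le t}\epsilon_{\ell,s}\|_{(\ell)}\le8K^2/Q$ for all $t$.

**Step 6: Cancelling the errors.** Define a vector-valued flow on the parts. For $\ell\ge1$:

- if $t<N_\ell$, send $\sum_{s\le t}\epsilon_{\ell,s}$ from $(\ell,t)$ to $(\ell,t+1)$;
- send $\Psi_\ell/N_\ell$ from $(\ell,t)$ to $(\ell-1,\lceil t/2\rceil)$.

With $\Psi_{H+1}=0$, the net outflow of every part, including those of level $0$, is

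$$\epsilon_{\ell,t}+\frac{\Psi_\ell-\Psi_{\ell+1}}{N_\ell}=\Pi^{\mathsf T}x^{\ell,t}-\frac{b_\ell}{N_\ell}.\tag{9}$$

Fewer than $2N_\ell=4N_{\ell-1}$ edges start in level $\ell$. Assign to each its own full copy $w_c/64$ from level $\ell-1$. By Step 5 and (8), the flow on such an edge has $\|\cdot\|_{(\ell)}$-norm at most $12K^2/Q$. By (5), it equals $\Pi^{\mathsf T}u$ with

$$|u|\le\frac{24K^3}Qw_c\le\frac{w_c}{128}.$$

Give $w_c/128-u$ to the tail of the edge and $w_c/128+u$ to its head. Both vectors are nonnegative. Distribute the unused copies of each level among the parts of that level, at most $100$ per part.

Let the *piece* $v^{\ell,t}$ be $x^{\ell,t}$ plus everything it has received. By (7), the pieces sum exactly to $\mathbf 1$. Each part meets at most five edges, and each copy goes to at most two parts. So each piece has $O(QD)$ nonzero entries, and each agent lies in $O(QD)$ pieces.

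Let $s^{\ell,t}$ be what the part would have received if every $u$ were zero, and set

$$\tilde v^{\ell,t}=s^{\ell,t}+\frac1{2N_\ell}\sum_{c\in\mathcal L_\ell}m_cw_c.$$

By (9), $\Pi^{\mathsf T}v^{\ell,t}=\Pi^{\mathsf T}\tilde v^{\ell,t}$. In particular, the two vectors have the same mass, which lies in $[1/2,4]$. We also have $v^{\ell,t}\le x^{\ell,t}+2\tilde v^{\ell,t}$.

**Step 7: Cost and packing.** Extend $q$ to nonnegative vectors by $\hat q(v)=\|v\|_1\,q(v/\|v\|_1)$. Since $q$ is convex, $\hat q$ is subadditive. The last three properties of Step 6 give

$$\hat q(v^{\ell,t})\le8\hat q(\tilde v^{\ell,t})+4\lambda\|x^{\ell,t}\|^2.$$

By subadditivity and the cost form preserved in Step 4,

$$\sum_{\ell,t}\hat q(\tilde v^{\ell,t})\le\frac12\sum_cm_cq(w_c)+\frac1{64}\sum_cz_cq(w_c)\le\mathcal C.$$

Moreover, $4\lambda\sum_{\ell,t}\|x^{\ell,t}\|^2\le4\lambda n/(QD)\le\mathcal C$, because every $q(w_c)\ge\lambda/D$. The pieces therefore cost at most $9\mathcal C$.

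Lay the pieces consecutively along $[0,n]$, as intervals whose lengths are their masses. Let row $i$ of $A$ collect from each piece the fraction lying in $[i-1,i]$. Then $A$ is doubly stochastic. A row meets at most three pieces and a piece meets at most five rows, so the degree is $O(QD)=O(K^4\Delta)$. Subadditivity gives $\sum_iq(A_i)\le9\mathcal C$. ∎

### B.4 End of the Proof

If $n\le(K+3)d$, the matrix $J$ satisfies both claims. Otherwise $g_d^\star\ge\lambda(1/d-1/n)\ge\lambda/(2d)$.

For any mixing matrix $A$, we have $EA-J=(E-J)(A-J)$. Multiplying by $E$ thus divides $g$ by at least $4$ and ensures $p\ge3/4$. It multiplies the degree by at most $16$.

For (a), let $A$ be given by Propositions 2 and 3, and set $W=E^3A$. Its degree is $O(K^5d)$, and

$$g(W)\le\frac9{64}\Big(\Gamma_d+\frac{3\lambda}d\Big)\le\frac{63}{64}\,g_d^\star.\tag{10}$$

For (b), let $P$ be the cyclic shift, and run through the matrices $EP^iA^t$ for $i\le n$ and $t\le n^3$. Each has $g\le(\Gamma_d+\lambda/d)/4\le g_d^\star$. Proposition 2 bounds the average column counts. The shifts equalize the average row counts of $P^iA^t$, so the same bound holds for rows.

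**Running time.** Program (2) can be solved exactly in polynomial time (Kozlov et al., 1980). Vertices, convex decompositions, the norms $\|\cdot\|_{(\ell)}$ and the vectors in (5) are computed by linear programming. All lists have polynomial length.

In Step 1 and Lemma 1, each iteration multiplies a common denominator by an integer of polynomially bounded length. To ensure the same in Lemma 2(a), move the at most $K+1$ fractional coordinates to a vertex of the class-content equations alone. This does not affect its proof, and the divided masses then solve a system whose matrix is a submatrix of $\Pi^{\mathsf T}$. ∎

## C Proofs of Theorem 3 and Corollary 1

**Lower bound.** Let $W\in\mathcal S_d$ satisfy $W\Pi=J\Pi$. At most $d|S|$ rows meet the columns in $S$. Their sum is representative and equals $1$ on $S$. Hence $\gamma\le d$.

**Upper bound.** Take $\lambda=0$ and $a=\lceil\gamma\rceil+K$. Given a representative coalition $x\ge\mathbf 1_S$ of mass at most $\gamma|S|$, move it to a vertex of

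$$\{x':\mathbf 1_S\le x'\le\mathbf 1,\ \Pi^{\mathsf T}x'=\Pi^{\mathsf T}x\}.$$

Its mass is unchanged, and for nonempty $S$ its support now has size at most $\gamma|S|+K\le a|S|$.

Fix any ordering of the agents, and let $x^{-1}=0$. For $r\ge0$, let $S_r$ consist of $\operatorname{supp}x^{r-1}$ and the first $\min(n,(2a)^r)$ agents. Let $x^r$ be a coalition as above for $S_r$. By induction, $|S_r|\le2(2a)^r$. The $x^r$ are nondecreasing and eventually equal $\mathbf 1$.

Interpolate them linearly to obtain a nondecreasing path $x(t)$ of representative vectors with $\|x(t)\|_1=t$, for $t\in[0,n]$. For the $s$-th agent, the least $r$ with $(2a)^r\ge s$ has $(2a)^r\le2as$. Its coordinate therefore reaches $1$ by time $4a\gamma s$.

The matrix with rows $x(i)-x(i-1)$ is thus feasible for (2) with $d=\lceil4a\gamma\rceil$, and it has $g=0$. The ordering was arbitrary, so $\Gamma_d=0$. The first inequality in (10) gives the required matrix, unless $n\le(K+3)d$, in which case $J$ suffices. ∎

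**Proof of Corollary 1.** Let $v_j=\pi_j-\bar\pi$, $\Sigma=\frac1n\sum_jv_jv_j^{\mathsf T}$ and $R=\max_jv_j^{\mathsf T}\Sigma^\dagger v_j$. We claim that $\gamma\le1+4R$.

If $4R|S|>n$, use $x=\mathbf 1$. Otherwise $M=\sum_{j\notin S}v_jv_j^{\mathsf T}\succeq\frac n2\Sigma$, since $v_jv_j^{\mathsf T}\preceq R\Sigma$. Put $b=\sum_{j\in S}v_j$ and $t=2R|S|/n\le1/2$, so that $|b^{\mathsf T}M^\dagger v_j|\le t$. Set $x_j=1$ on $S$, and

$$x_j=t-(1-t)\,b^{\mathsf T}M^\dagger v_j\in[0,2t]\qquad(j\notin S).$$

Then $\sum_jx_jv_j=b-tb-(1-t)b=0$ and $\|x\|_1\le(1+4R)|S|$, which proves the claim.

For i.i.d. agents, the $v_j$ almost surely lie in the range of the population covariance, and $\Sigma$ converges to this covariance. Since $\|v_j\|^2\le2$, $R$ is eventually bounded by a constant depending only on the law. Apply Theorem 3. ∎

## D Proof of Theorem 4

It suffices to prove the theorem with $1-4\delta$ in place of $1-\delta$, for rational $\delta<1/4$. We use two published results.

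- For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of edges monochromatic (Feige et al., 2002).
- If a two-prover game has value at most $1-\epsilon$, its $t$-fold parallel repetition has value at most $e^{-ct}$, where $c>0$ depends only on $\epsilon$ and the number of answers (Raz, 1998).

**The game.** Given a 5-regular graph with $m$ edges, send one edge to each prover. With probability $\delta/2$, these are independent edges at a uniform vertex. Otherwise, they are independent uniform edges. Each prover returns one of the six proper colorings of its edge. They win if they agree on all shared endpoints.

Given strategies, color each vertex $x$ by the second prover's answer on a fixed incident edge $e_x$. Every monochromatic edge $e$ then yields a losing pair $(e,e_x)$, of probability at least $\delta/(20m)$. So negative instances have value at most $1-\delta\epsilon_0/20$. Repeat the game a constant number $t$ of times, so that their value falls below $\delta^6/(256C^2)$.

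Let $U$ be the question set of the repeated game. Represent its distribution by a uniform list $\Omega$ of question pairs, of polynomial length. Each question occurs the same number $M$ of times on each side.

The transition matrix between the two questions has norm at most $\delta/2$ on vectors of mean zero. This holds in the basic game and is preserved by tensor powers. Hence question sets of densities $\alpha$ and $\alpha'$ are hit together with probability at most

$$\alpha\alpha'+\tfrac\delta2\sqrt{\alpha\alpha'}.\tag{11}$$

**The agents.** Create an agent $j=(s,u,a)$ for each side $s\in\{1,2\}$, question $u$ and answer $a$. We define a vector $v_j$ with coordinates $(\omega,b)$, where $\omega\in\Omega$ and $b$ colors the endpoints shared in each repetition of $\omega$. For each $\omega$ that asks $u$ on side $s$, put $(-1)^s$ in the coordinate where $b$ is the restriction of $a$. All other coordinates are zero, so $\|v_j\|^2=M$.

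Each $b$ extends to equally many answers on both sides, so $\sum_jv_j=0$. Let $K$ be twice the number of coordinates, and set

$$\pi_j=\tfrac1K(\mathbf 1+v_j,\ \mathbf 1-v_j),\qquad d=2|U|.$$

Then $\bar\pi$ is uniform, $g(I)=2M/K^2$, and every probability vector $w$ satisfies

$$q(w)=\frac{g(I)}M\Big\|\sum_jw_jv_j\Big\|^2.\tag{12}$$

**Positive instances.** Take a proper coloring, and permute the three colors independently in each repetition. This gives $6^t$ perfect strategies, which together use every answer to every question exactly once. They partition the agents into groups of size $d$ whose vectors sum to zero. Averaging within groups gives $g_d^\star=0$.

**Negative instances.** We claim that every nonempty set $S$ of at most $Cd$ agents has a member sharing at most $\delta M$ of its nonzero coordinates with members of $S$ on the other side.

Suppose not, and view $S$ as a list of answers to each question on each side. Let $\alpha$ be the larger of the two fractions of questions with nonempty lists. The two lists then contain a winning pair with probability greater than $\delta\alpha$. By (11), $\delta\alpha<\alpha^2+\delta\alpha/2$, so $\alpha>\delta/2$. The probability of a winning pair therefore exceeds $\delta^2/2$.

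Since $|S|\le2C|U|$, the probability that either list is longer than $8C/\delta^2$ is at most $\delta^2/4$. Answering uniformly from the lists thus wins with probability at least $\frac{\delta^2}4\big(\frac{\delta^2}{8C}\big)^2=\frac{\delta^6}{256C^2}$. This contradiction proves the claim.

Now let $w$ be a probability vector with support $S$, where $|S|\le l\le Cd$. Remove agents one at a time using the claim, and reverse the order. Each agent then shares at most $\delta M$ coordinates with earlier agents on the other side.

Let $z$ take, in each coordinate, the sign of the earliest agent of $S$ using it, and zero if there is none. Then $\langle z,v_j\rangle\ge(1-2\delta)M$ for all $j\in S$, and $\|z\|^2\le Ml$. By Cauchy–Schwarz and (12),

$$q(w)\ge(1-2\delta)^2\,\frac{g(I)}l\ge(1-4\delta)\,\frac{g(I)}l.$$

Applying this to every row of a matrix in $\mathcal S_l$ completes the proof. ∎
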